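# The Optimal Rate of Geometric Variance Reduction in Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the expectation $V$ of a square integrable linear functional of a finite Markov chain, using $N$ independent trajectories from each of $J$ representative states. Munos (2005) showed that sequential control variates reduce the variance geometrically, down to a threshold set by the approximation error $V-\mathcal AV$. We determine the best possible geometric rate for every chain and every linear approximation operator $\mathcal A$. It is the largest probability $q$ that one trajectory per state fails to detect a nonzero representable change of $V$.

We construct an unbiased estimate whose variance is at most $(q+o(1))^N$ when $\mathcal AV=V$. No estimate based on the same observations has a better rate for all representable $V$, even if it is biased and knows the transition matrix. For arbitrary $V$, our estimate has no threshold: its variance is at most $1+o(1)$ times that of Monte Carlo with the ideal control variate built from $\mathcal AV$, plus geometrically small terms. For discounted rewards on an irreducible chain, $q=0$, and a variant has exactly zero variance when $\mathcal AV=V$, once $N$ exceeds a chain-dependent constant. The general upper bound extends to gradient estimation.

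## Introduction

Let $P$ be the transition matrix of a Markov chain on a finite set $\mathcal X$, and let $X(x)=(X_t)_{t\ge0}$ be a trajectory started at $x$. Given a reward $r:\mathcal X\to\mathbb R$, we wish to compute
$$V(x)=\mathbb E[\Psi(r,X(x))].$$
The functional $\Psi$ is square integrable and linear in its first argument. We assume that, for an invertible matrix $\mathcal L$,
$$\mathbb E[\Psi(\mathcal Lf,X(x))]=f(x)\quad\text{for all } f \text{ and } x, \tag{1}$$
so that $\mathcal LV=r$. The standard example is $\Psi(r,X)=\sum_t\gamma^tr(X_t)$, with $\mathcal L=I-\gamma P$.

Munos (2005, 2006) uses an approximation operator $\mathcal A$, with basis functions $\phi_j$ and representative states $x_j$, to turn each estimate of $V$ into a control variate for the next. With $M$ trajectories per state and iteration, his main theorem bounds the largest variance $v_n$ at iteration $n$ by
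$$v_{n+1}\le\rho_Mv_n+\frac2M\mathcal V_\Psi(V-\mathcal AV),\qquad \rho_M=\frac2M\Big(\sum_j\sqrt{\mathcal V_\Psi(\phi_j)}\Big)^2, \tag{2}$$
where $\mathcal V_\Psi(f)=\max_j\operatorname{Var}\Psi(\mathcal Lf,X(x_j))$. If $\rho_M<1$, this gives the rate $\rho_M^{1/M}$ per trajectory, down to a threshold of order $\mathcal V_\Psi(V-\mathcal AV)/M$. A large $M$ lowers the threshold but spoils the rate, and Munos asks how a given budget should be divided.

Geometric convergence was also obtained by Halton (1994), Kollman et al. (1999), Henderson and Simon (2004) and Gobet and Maire (2005). Kim and Henderson (2007) give asymptotic theory for adaptive control variates that need not be perfect. In stochastic approximation, bounds combining a decaying initial error with a $1/N$ term are given by Stich (2019), Li et al. (2021) and Durmus et al. (2022). Their rates are governed by moment or contraction constants, which do not determine the best rate here (Remark 1).

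The other close line of work is regression. Least squares control variates are asymptotically as good as the best control variate in their span. They are exact on that span when the design has full rank (Glynn and Szechtman, 2002; Portier and Segers, 2019). They are biased in general, and the finite-sample bounds of Leluc et al. (2021) assume sub-Gaussian residuals and bounded controls. Bias can be removed by sample splitting (Avramidis and Wilson, 1993) or by leaving one sample out (see Leluc et al., 2023).

We combine these devices with Munos's iteration and improve (2) in three ways, under second moments only.

- **Rate.** When $\mathcal AV=V$, the rate $\rho_M^{1/M}$ is replaced by an explicit number $q$ that does not depend on $M$ (Theorem 1). For every chain, $q$ is optimal among estimates using the same observations (Theorem 2).
- **Threshold.** For the same estimate, the threshold is replaced by $(1+o(1))\mathcal V_\Psi(V-\mathcal AV)/N$, with an explicit finite-sample bound. Asymptotically, one more step replaces $\mathcal AV$ by the best function in the span of the $\phi_j$ (Proposition 1).
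- **Exactness.** For discounted rewards on an irreducible chain, a variant has no geometric term at all when $N$ is large enough (Theorem 3).

Thus, for large budgets, the rate need not be traded against the threshold. Theorem 4 treats gradients.

## Value function estimation

### Approximation operator and observations

Fix states $x_1,\dots,x_J$ and functions $\phi_1,\dots,\phi_J$. For $u\in\mathbb R^J$ put $\mathcal Au=\sum_iu_i\phi_i$. The operator acts on a function through its values at the $x_j$, and it need not be a projection. Our target is the vector $v=(V(x_j))_j$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

A *round* consists of independent trajectories $X(x_1),\dots,X(x_J)$. We have $N$ independent rounds. Each round reveals $\Omega r$, where $\Omega$ is a square integrable random matrix determined by its trajectories. We require that $\Omega g=0$ imply $\Psi(g,X(x_j))=0$ for all $j$, so that the returns can be computed. The two main cases are:

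- *Returns only*: $\Omega r=(\Psi(r,X(x_j)))_j$. This is all that Munos's algorithm uses of $r$.
- *Visited rewards*: $\Omega r=(r(x)\mathbf 1\{x\text{ is visited}\})_x$, when $\Psi$ depends only on these rewards.

Define
$$q=\sup\big\{\mathbb P(\Omega\mathcal Lf=0):\ \mathcal Af=f,\ f\ne0\big\}, \tag{3}$$
with $q=0$ if there is no such $f$. On the event in (3), the round cannot distinguish $V$ from $V+f$.

One step of Munos's algorithm, with a single round, is the affine map
$$T(u)_j=\mathcal Au(x_j)+\Psi(r-\mathcal{LA}u,X(x_j))=(Y+Hu)_j,$$
where $Y_j=\Psi(r,X(x_j))$ and $H_{ji}=\phi_i(x_j)-\Psi(\mathcal L\phi_i,X(x_j))$. Put $\xi=T(v)-v$ and $G=I-H$. By (1), $H$ and $\xi$ are centered, and
$$T(u)-v=\xi+H(u-v),\qquad Y=Gv+\xi. \tag{4}$$

A round also provides the linear equations
$$\Omega\mathcal{LA}u=\Omega r,\qquad u_j-\mathcal Au(x_j)=0\quad(1\le j\le J),$$
which we abbreviate as $Ou=b$. If $\mathcal AV=V$, then $\xi=0$ and $Ov=b$. The second group of equations says that $u$ lists the values of a function with $\mathcal Af=f$. Hence $q=\sup_{|\theta|=1}\mathbb P(O\theta=0)$.

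Our bounds involve the quantities
$$\lambda=\max_j\sum_i\operatorname{Var}H_{ji},\qquad \rho=\frac{\lambda}{1+\lambda},$$
$$\sigma_j^2=\operatorname{Var}\xi_j,\qquad \sigma^2=\max_j\sigma_j^2=\mathcal V_\Psi(V-\mathcal AV),\qquad s^2=\mathbb E|b-Ov|^2 .$$

### The algorithm

A subscript $n$ refers to round $n$. For a family of matrices with $J$ columns, let
$$\varsigma\big((G_n)_{n\in S}\big)=\min_{|\theta|=1}\Big(\sum_{n\in S}|G_n\theta|^2\Big)^{1/2}.$$
Put $\delta=(4JN)^{-1/2}$. A set $S$ of rounds is *$G$-regular* if $\varsigma((G_n)_{n\in S})\ge\delta$, and *$O$-regular* if the same holds for the $O_n$. A superset of a regular set is regular. Define
$$u(S)=\begin{cases}\arg\min_u\sum_{n\in S}|Y_n-G_nu|^2&\text{if $S$ is $G$-regular},\\ \arg\min_u\sum_{n\in S}|b_n-O_nu|^2&\text{if $S$ is $O$-regular but not $G$-regular},\\ 0&\text{otherwise.}\end{cases}$$

Choose integers $M,\ell\ge1$ with $N':=N-2\ell M-1\ge1$. Divide the rounds into a pilot set $S_0$ of size $\ell M+1$, then $\ell$ blocks of size $M$, and a final set $S_1$ of size $N'$.

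- If $S_0$ is $G$-regular, set $U_0=u(S_0)$. For $i=1,\dots,\ell$, let $U_i$ be the average of $T_n(U_{i-1})$ over block $i$. Return
$$\widehat V=\frac1{N'}\sum_{n\in S_1}T_n(U_\ell).$$
- Otherwise, return the leave-one-out estimate
$$\widehat V=\frac1{N'}\sum_{n\in S_1}T_n\big(u(\{1,\dots,N\}\setminus\{n\})\big). \tag{5}$$

The first branch determines the $1/N$ term: its $\ell$ iterations damp the noise of the least squares solution. The second branch is rarely taken, but it determines the geometric rate.

The *default parameters* are $M=\lfloor\sqrt N\rfloor$ and $\ell=\lceil5\log_2(2JN)\rceil$. They are admissible for large $N$ and require no knowledge of $\lambda$ or $q$.

### Properties of the estimate

For $n\le N$, let $\kappa_n$ be the probability that a set of $n$ rounds is not $G$-regular. Let $\pi_N$ be the probability that a set of $N-1$ rounds is neither $G$-regular nor $O$-regular. These numbers do not depend on $r$, $M$ or $\ell$.

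**Theorem 1.** *For every $r$, the estimate $\widehat V$ is unbiased. Moreover:*

*(a) We have $\kappa_n\le4J\rho^n$, $\pi_N\le\kappa_{N-1}$ and $\lim_N\pi_N^{1/N}=q\le\rho$. If $O$ takes finitely many values, as it does with visited rewards, then $\pi_N\le Cq^{N-1}$ for some constant $C$ and all large $N$.*

*(b) If $\mathcal AV=V$, then for all admissible $M$ and $\ell$,*
$$\operatorname{Var}\widehat V_j\le\lambda|v|^2\pi_N .$$

*(c) If $M\ge2\lambda$ and $\ell\ge5\log_2(2JN)$, then for every $r$,*
$$\operatorname{Var}\widehat V_j\le\frac1{N'}\Big(\sigma_j^2+\frac{\lambda\sigma^2}{M-\lambda}\Big)+\frac{\sigma^2}{N^2}+8\lambda JN^2s^2\kappa_{N-2}+2\lambda|v|^2\pi_N. \tag{6}$$

With the default parameters, the first two terms of (6) total at most $(1+o(1))\sigma^2/N$, where the $o(1)$ depends only on $N$, $J$ and $\lambda$. The last two terms decay geometrically.

To compare with (2), note that $\lambda\le\sum_i\mathcal V_\Psi(\phi_i)\le M\rho_M/2$. Munos's condition $\rho_M<1$ therefore implies $M\ge2\lambda$. Bernoulli's inequality also gives, for every $M$,
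$$q^M\le\rho^M\le\frac{\lambda}{\lambda+M}\le\frac{\rho_M}2. \tag{7}$$

The next result shows that $q$ cannot be improved on any chain.

**Theorem 2.** *Fix $P$, $\Psi$, $\mathcal A$ and the observation scheme. Let $\widetilde V$ be any estimate, possibly biased or randomized, computed from these objects, the $N$ rounds of trajectories and $\Omega_1r,\dots,\Omega_Nr$. Then*
$$\sup_{r:\ \mathcal AV=V,\ |v|\le1}\mathbb E|\widetilde V-v|^2\ \ge\ q^N .$$

By Theorem 1, the $N$-th root of the minimax risk over this class tends to $q$, and $\widehat V$ attains the limit. When $O$ takes finitely many values, $\widehat V$ is minimax for large $N$ up to a factor independent of $N$.

**Remark 1.** Choosing deterministic step sizes cannot achieve this rate in general. Let $J=1$ and $\mathcal AV=V$. The update $u\leftarrow(1-a)u+aT_n(u)$ multiplies the mean square error by $(1-a)^2+a^2\lambda$. This factor is at least $\rho$ for every $a$, even when $q=0$.

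The leading term of (6) can be lowered further, at the cost of an asymptotic statement. Remove $M$ pairs of rounds from $S_1$ and reduce $N'$ accordingly. In the first branch, for each $j$, let $y_i$ and $h_i$ be the differences within pair $i$ of $T_n(U_\ell)_j$ and of the $j$-th row of $H_n$. Let $\beta$ minimize $\sum_i(y_i+h_i\beta)^2+|\beta|^2$, and compute $\widehat V_j$ with $U_\ell+\beta$ in place of $U_\ell$.

**Proposition 1.** *With the default parameters, this variant is unbiased and satisfies Theorem 1(b). For every fixed $r$,*
$$\lim_{N\to\infty}N\operatorname{Var}\widehat V_j=\min_{f\in\operatorname{span}(\phi_i)}\operatorname{Var}\Psi(\mathcal L(V-f),X(x_j)).$$

### Example: the discounted case

Let $\Psi(r,X)=\sum_{t\ge0}\gamma^tr(X_t)$ with $0<\gamma<1$. As in (2), an entire trajectory counts as one sample. Consider the variant of the original algorithm in which (5) always uses a least squares solution of the equations $G_nu=Y_n$, with no regularity test. It sees $r$ only through the returns.

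**Theorem 3.** *If the chain is irreducible, then $q=0$. There is also an $N_0$, depending only on $P$, $\gamma$ and $\mathcal A$, with the following property. For $N\ge N_0$ and $M,\ell$ as in Theorem 1(c), the variant is unbiased for every $r$, and*
$$\operatorname{Var}\widehat V_j\le\frac1{N'}\Big(\sigma_j^2+\frac{\lambda\sigma^2}{M-\lambda}\Big)+\frac{\sigma^2}{N^2}.$$
*In particular, its variance is zero if $\mathcal AV=V$.*

The constant $N_0$ supplied by the proof may be large.

### Example: the gambler's ruin

The rate (3) can be computed by hand in Munos's test problem. Take total capital $20$, winning probability $0.51$ and representative states $1,7,13,19$. Let $\mathcal A$ project onto the span of $1$ and $i\mapsto(49/51)^i$, and observe the returns only.

For $f$ in this span, $\Psi(\mathcal Lf,X)$ is the value of $f$ at the terminal state. A nonzero $f$ vanishes at no more than one terminal state. It can therefore go undetected only if all four gamblers win or all four lose. Their winning probabilities are $w_i=\frac{1-(49/51)^i}{1-(49/51)^{20}}$, so
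$$q=\max\Big\{\prod_jw_{x_j},\ \prod_j(1-w_{x_j})\Big\}\approx0.0225 .$$
Here $O$ takes finitely many values, so the minimax risk has exact order $q^N$. For comparison, Munos reports an error of $10^{-15}$ after about $10^3$ rounds, which corresponds to a variance factor of roughly $0.93$ per round.

## Gradient estimation

Now let $P$ depend differentiably on a parameter $\alpha$, with $r$ fixed. The gradient $Z=\partial_\alpha V$ solves $\mathcal LZ+\partial_\alpha\mathcal L\,V=0$. As in Munos (2005), we use a likelihood ratio functional $\Phi$, square integrable and linear in its first argument, such that for all $g$
$$\mathbb E[\Phi(g,X(x))]=-(\mathcal L^{-1}\partial_\alpha\mathcal L\,\mathcal L^{-1}g)(x).$$
Each round now also reveals the values $\Phi(r,X(x_j))$.

### The algorithm

We run the preceding algorithm in dimension $2J$, on pairs $(u,z)$. The map $T$ is replaced by Munos's joint update $\widetilde T(u,z)=(T(u),T'(u,z))$, where
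$$T'(u,z)_j=\mathcal Az(x_j)+\Phi(r-\mathcal{LA}u,X(x_j))-\Psi(\partial_\alpha\mathcal L\,\mathcal Au+\mathcal{LA}z,X(x_j)).$$
To $Ou=b$ we add the equations
$$\Omega(\mathcal{LA}z+\partial_\alpha\mathcal L\,\mathcal Au)=0,\qquad z_j-\mathcal Az(x_j)=0\quad(1\le j\le J).$$
Let $\widetilde H$ be the linear part of $\widetilde T$, and put $\widetilde\lambda=2\max_j\sum_i\operatorname{Var}\widetilde H_{ji}$.

**Theorem 4.** *The resulting estimates $\widehat V$ and $\widehat Z$ are unbiased. Theorem 1(c) and the bounds $\pi_N\le\kappa_{N-1}$, $\kappa_n\le4J\rho^n$ hold for the joint system, with $2J$ and $\widetilde\lambda$ in place of $J$ and $\lambda$. In particular, with the default parameters,*
$$\limsup_NN\operatorname{Var}\widehat Z_j\le\operatorname{Var}\Big[\Phi\big(\mathcal L(V-\mathcal AV),X(x_j)\big)+\Psi\big(\partial_\alpha\mathcal L(V-\mathcal AV)+\mathcal L(Z-\mathcal AZ),X(x_j)\big)\Big].$$
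*If $\mathcal AV=V$ and $\mathcal AZ=Z$, then $\limsup_N(\operatorname{Var}\widehat Z_j)^{1/N}\le q$, with $q$ given by (3).*

## Conclusion

For a fixed sampling scheme, the best rate of geometric variance reduction is the probability that a round is uninformative in the worst representable direction. One unbiased estimate attains this rate and also removes the threshold in (2).

Our lower bound concerns value functions, with the same number of trajectories from each representative state. We have not treated adaptive choices of starting states, or lower bounds for the gradient.

## Proof of Theorem 1

The rows of $(H,\xi)$ are centered and independent. This gives three facts.

**(F1)** For fixed $z$, $\mathbb E(Hz)_j^2\le\lambda|z|^2$, by the Cauchy–Schwarz inequality.

**(F2)** For a fixed matrix $D$,
$$\mathbb E\|DH\|_F^2=\sum_{k,j}D_{kj}^2\sum_i\operatorname{Var}H_{ji}\le\lambda\|D\|_F^2 .$$

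**(F3)** Let $z$ be centered and independent of the round, with uncorrelated coordinates of variance at most $w$. Then $\xi+Hz$ is centered, has uncorrelated coordinates, and
$$\operatorname{Var}(\xi+Hz)_j=\sigma_j^2+\sum_i\operatorname{Var}H_{ji}\operatorname{Var}z_i\le\sigma_j^2+\lambda w .$$
The cross term vanishes because $\mathbb Ez=0$.

### Two bounds on the smallest singular value

**Lemma 1.** *For $n\le N$, $\kappa_n\le4J\rho^n$.*

*Proof.* Let $p=1-\rho$, so that $\rho^2+p^2\lambda=\rho$. Set $D_0=I$ and $D_i=D_{i-1}(I-t_iG_i)$, where $t_i\in\{0,p\}$ is chosen to minimize $\|D_i\|_F$.

The option $t_i=0$ ensures that $\|D_i\|_F\le\sqrt J$. For the option $t_i=p$, we have $I-pG_i=\rho I+pH_i$, so (F2) gives
$$\mathbb E\big[\|D_i\|_F^2\mid D_{i-1}\big]\le\rho\|D_{i-1}\|_F^2 .$$
Hence $\mathbb E\|D_n\|_F^2\le J\rho^n$.

Suppose that a unit vector $\theta$ satisfies $\sum_{i\le n}|G_i\theta|^2<\delta^2$. Then
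$$|\theta-D_n\theta|=\Big|\sum_{i\le n}t_iD_{i-1}G_i\theta\Big|\le\sqrt{Jn}\,\delta\le\tfrac12 ,$$
so $\|D_n\|_F\ge1/2$. Markov's inequality concludes the proof. ∎

The second bound uses a small-ball function, in the spirit of Koltchinskii and Mendelson (2015) and Mourtada (2022). We need a form that loses nothing in the exponent.

**Lemma 2.** *Let $B,B_1,B_2,\dots$ be i.i.d. matrices with $J$ columns, and put*
$$Q_B(t)=\sup_{|\theta|=1}\mathbb P\big(|B\theta|\le t(1+\|B\|)\big).$$
*For $n\ge J$ and $x>0$,*
$$\mathbb P\big(\varsigma(B_1,\dots,B_n)<x\big)\le\binom n{J-1}Q_B\big((2x)^{1/J}\big)^{n-J+1}.$$
*Moreover, $Q_B(t)\to Q_B(0)$ as $t\downarrow0$, and the supremum defining $Q_B(0)$ is attained.*

*Proof.* Put $t=(2x)^{1/J}$. We scan the matrices in order and build a list of row vectors. While the list has fewer than $J$ rows, choose a unit vector $\theta$ orthogonal to them before looking at the next matrix $B_i$. Call step $i$ a success if $|B_i\theta|>t(1+\|B_i\|)$. In that case append the row
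$$a=\frac{(B_i\theta)^\top B_i}{|B_i\theta|\,(1+\|B_i\|)} .$$
It satisfies $|a|\le1$, and $|az|\le|B_iz|$ for all $z$. Since $a\theta>t$, its distance from the span of the earlier rows exceeds $t$. Once the list is full, call every later step a success.

A full list is a square matrix whose determinant exceeds $t^J$ in absolute value. Its squared singular values sum to at most $J$. By the arithmetic–geometric mean inequality, the product of the largest $J-1$ singular values is at most $\sqrt e<2$. The smallest one therefore exceeds $t^J/2=x$, and so does $\varsigma(B_1,\dots,B_n)$.

Thus $\varsigma<x$ requires at least $n-J+1$ failures. Each step fails with conditional probability at most $Q_B(t)$. A union bound over the sets of $n-J+1$ steps gives the inequality.

Finally, let $t_k\to0$ with $t_k\ge0$, and let $\theta_k$ be within $1/k$ of the supremum defining $Q_B(t_k)$. Along a subsequence, $\theta_k\to\theta$. Pointwise,
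$$\limsup_k\mathbf 1\{|B\theta_k|\le t_k(1+\|B\|)\}\le\mathbf 1\{B\theta=0\}.$$
The reverse Fatou lemma gives $\limsup_kQ_B(t_k)\le\mathbb P(B\theta=0)\le Q_B(0)$ along this subsequence. Since $Q_B$ is nondecreasing, both remaining claims follow. ∎

### Part (a)

The first bound is Lemma 1, and $\pi_N\le\kappa_{N-1}$ holds by definition. Since $\delta\to0$, Lemma 2 with $B=O$ gives $\limsup\pi_N^{1/N}\le q$.

Next,
$$(G\theta)_j=\theta_j-\mathcal A\theta(x_j)+\Psi(\mathcal{LA}\theta,X(x_j)), \tag{8}$$
so $O\theta=0$ implies $G\theta=0$. Taking $\theta$ with $\mathbb P(O\theta=0)=q$ yields
$$q^{N-1}\le\pi_N\le4J\rho^{N-1}.$$
Hence $\pi_N^{1/N}\to q\le\rho$.

Suppose that $O$ takes finitely many values. For large $N$, $\delta$ is smaller than $\varsigma$ of every set of these values whose common kernel is trivial. If $N-1$ rounds are not $O$-regular, their matrices then all belong to one of finitely many sets with a nontrivial common kernel. For each such set, this has probability at most $q^{N-1}$.

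### Unbiasedness

Write $\eta_n=b_n-O_nv$. By (4) and the definition of regularity,
$$\begin{aligned}|u(S)-v|^2\le{}&\delta^{-2}\sum_{i\in S}|\xi_i|^2+\delta^{-2}\sum_{i\in S}|\eta_i|^2\,\mathbf 1\{S\text{ is not $G$-regular}\}\\&+|v|^2\,\mathbf 1\{S\text{ is neither $G$- nor $O$-regular}\}.\end{aligned} \tag{9}$$
So $u(S)$ is square integrable. By (F1), so are all the estimates.

Let $E$ be the event that $S_0$ is $G$-regular. In both branches, $\widehat V$ is an average over $n\in S_1$ of terms $T_n(u)$, where $u$ and $E$ are determined by rounds other than $n$. Since $\mathbb E\,T_n(u)=v$ for every fixed $u$, we get $\mathbb E\widehat V=v$.

### Part (b)

Put $e_n=u(\{1,\dots,N\}\setminus\{n\})-v$. If $\mathcal AV=V$, all $\xi_n$ and $\eta_n$ vanish. On $E$ we then have $U_0=\dots=U_\ell=\widehat V=v$. On $E^c$, the error is the average of the vectors $H_ne_n$. By (9), $\mathbb E|e_n|^2\le|v|^2\pi_N$. Jensen's inequality and (F1) give the claim.

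### Part (c)

We use $2\lambda\le M\le N$ throughout, and treat the two branches separately.

*The event $E$.* Only the first term of (9) is present for $S_0$, so
$$\mathbb E[\mathbf 1_E|U_0-v|^2]\le4J^2N^2\sigma^2 .$$
Condition on the pilot rounds, and let $w_i$ be the largest conditional variance of a coordinate of $U_i$. The vector $U_1-v$ is conditionally centered with independent coordinates. By (F1),
$$w_1\le\frac{2\sigma^2+2\lambda|U_0-v|^2}M .$$
Given $U_{i-1}$, the errors averaged in block $i$ are independent and centered. Applying (F3) inductively gives $w_i\le(\sigma^2+\lambda w_{i-1})/M$ for $i\ge2$. Hence
$$w_\ell\le\frac{\sigma^2}{M-\lambda}+\Big(\frac\lambda M\Big)^{\ell-1}w_1. \tag{10}$$
In the same way, the conditional mean square error of $\widehat V_j$ is at most $(\sigma_j^2+\lambda w_\ell)/N'$. Taking expectations,
$$\mathbb E[\mathbf 1_E(\widehat V_j-v_j)^2]\le\frac1{N'}\Big(\sigma_j^2+\frac{\lambda\sigma^2}{M-\lambda}\Big)+6J^2N^32^{-\ell}\sigma^2. \tag{11}$$

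*The event $E^c$.* Jensen's inequality, (4) and (F1) give
$$\mathbb E[\mathbf 1_{E^c}(\widehat V_j-v_j)^2]\le2\sigma^2\,\mathbb P(E^c)+2\lambda\max_{n\in S_1}\mathbb E[\mathbf 1_{E^c}|e_n|^2]. \tag{12}$$

The residuals may be correlated with $E^c$, which we handle by deleting one round. For each $i$, the event $E^c$ implies that $S_0\setminus\{i\}$ is not $G$-regular. The latter event is independent of round $i$ and has probability at most $\kappa_{\ell M}$. Therefore
$$\mathbb E[\mathbf 1_{E^c}|\xi_i|^2]\le J\sigma^2\kappa_{\ell M}.$$
The same argument applies to the second sum in (9), with $\kappa_{N-2}$ in place of $\kappa_{\ell M}$. Consequently,
$$\mathbb E[\mathbf 1_{E^c}|e_n|^2]\le4J^2N^2\sigma^2\kappa_{\ell M}+4JN^2s^2\kappa_{N-2}+|v|^2\pi_N. \tag{13}$$

By Lemma 1 and (7), $\mathbb P(E^c)\le\kappa_{\ell M}\le4J2^{-\ell}$. Insert (13) into (12) and add (11). The terms containing $2^{-\ell}$ total at most
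$$(6J^2N^3+8J+16J^3N^3)\,2^{-\ell}\sigma^2\le\frac{30J^3N^3}{(2JN)^5}\,\sigma^2\le\frac{\sigma^2}{N^2}.$$
The remaining terms are those of (6). ∎

## Proof of Theorem 2

We use a two-point argument. Assume $q>0$. By Lemma 2, some $f$ with $\mathcal Af=f$ attains (3). Scale it so that $\theta=(f(x_j))_j$ is a unit vector. The rewards $\pm\mathcal Lf$ belong to the class considered, and their targets are $\pm\theta$.

Run the estimate on both rewards, with the same trajectories and the same internal randomness. With probability $q^N$, we have $\Omega_n\mathcal Lf=0$ for all $n$. The two runs then return the same vector $y$, and
$$|y-\theta|^2+|y+\theta|^2\ge2 .$$
The two risks therefore sum to at least $2q^N$. ∎

## Proof of Proposition 1

Unbiasedness follows as before. If $\mathcal AV=V$, then on $E$ all $y_i$ vanish and $\beta=0$, so the proof of (b) is unchanged.

Now fix $r$. By (12) and (13), the event $E^c$ contributes $o(1/N)$ to the variance, and $\mathbb P(E)\to1$. For the analysis, set $U_\ell=v$ on $E^c$. Then (10) shows that $U_\ell\to v$ in $L^2$.

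Let $g(z)=\operatorname{Var}(\xi+Hz)_j$. This is a quadratic function whose minimum is the claimed limit. The event $E$ contributes $\mathbb E[\mathbf 1_E\,g(U_\ell-v+\beta)]/N'$ to the variance, and $N'/N\to1$. It suffices to show that $\beta$ converges in $L^2$ to a minimizer of $g$.

Put $\Gamma=\mathbb E[h_1^\top h_1]$, $\widehat\Gamma=M^{-1}\sum_ih_i^\top h_i$ and $R=M^{-1}\sum_iy_i^2$. The normal equations give
$$\beta=-(\widehat\Gamma+I/M)^{-1}\frac1M\sum_ih_i^\top y_i,\qquad \beta^\top(\widehat\Gamma+I/M)\beta\le R .$$
Almost surely, all $h_i^\top$ and $\beta$ lie in the range of $\Gamma$, and we work in that subspace. The law of large numbers and $U_\ell\to v$ show that $\beta$ converges in probability to the minimizer of $g$ in that subspace. They also show that $R$ converges in $L^1$.

It remains to prove uniform integrability. Choose $K$ and $c>0$ such that $\mathbb E[h_1^\top h_1\mathbf 1\{|h_1|\le K\}]\succeq2cI$. Let $F_i$ be the event that $M^{-1}\sum_{k\ne i}h_k^\top h_k\succeq cI$ fails. Hoeffding's inequality, applied entrywise to the truncated matrices, shows that $\mathbb P(F_i)$ is exponentially small in $M$.

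If $\widehat\Gamma\succeq cI$, then $|\beta|^2\le R/c$. Otherwise every $F_i$ occurs, and $|\beta|^2\le MR$. Thus
$$|\beta|^2\le R/c+\sum_iy_i^2\,\mathbf 1_{F_i}.$$
Since $F_i$ is independent of $y_i$, the last sum tends to $0$ in $L^1$. Hence $|\beta|^2$ is uniformly integrable, and $\beta$ converges in $L^2$. ∎

## Proof of Theorem 3

Constants below depend only on $P$, $\gamma$ and $\mathcal A$. We first show that
$$Q_G(t)\le Ct^a\quad\text{for some } a>0 \text{ and all } t>0. \tag{14}$$
The argument adapts the usual proof of Hölder regularity for self-similar measures (see, e.g., Feng and Lau, 2009).

Fix a unit vector $\theta$ and an index $j$ with $|\theta_j|\ge J^{-1/2}$. Put $f=\mathcal A\theta$ and $d(x,y)=f(y)-Pf(x)$. Rearranging the discounted sum in (8) gives
$$(G\theta)_j=\theta_j+W,\qquad W=\sum_{t\ge0}\gamma^{t+1}d(X_t,X_{t+1}).$$
Let $\Delta$ be the maximum of $|d(x,y)|$ over transitions with $P(x,y)>0$. If $\Delta\le(1-\gamma)/(2\sqrt J)$, then $|G\theta|\ge1/(2\sqrt J)$ almost surely. Suppose now that $\Delta$ is larger.

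Let $m=|\mathcal X|$, and let $p_0$ be the smallest positive entry of $P$. Choose an integer $h\ge m$ with $\gamma^h/(1-\gamma)<\gamma^m/4$. Let $W_k$ be the sum of the first $k$ terms of $W$.

Since $\sum_yP(x,y)d(x,y)=0$, every state has a transition with $d\ge0$ and one with $d\le0$. From $X_k$, the chain can reach in at most $m-1$ steps a state having a transition with $|d|=\Delta$. Consider two continuations from there. One takes that transition and then only increments of the same weak sign. The other takes only increments of the opposite weak sign. This gives two paths of length $h$ from $X_k$, each of probability at least $p_0^h$, whose values of $W_{k+h}$ differ by at least $\gamma^{k+m}\Delta$. Hence
$$\mathbb P\Big(|\theta_j+W_{k+h}|<\tfrac12\gamma^{k+m}\Delta\ \Big|\ X_0,\dots,X_k\Big)\le1-p_0^h. \tag{15}$$

We also have $|W-W_{k+h}|<\gamma^{k+m}\Delta/4$. So $|\theta_j+W|\le\varepsilon\Delta$ implies the event in (15) for every $k$ with $\varepsilon\le\gamma^{k+m}/4$. Applying (15) successively at $k=0,h,2h,\dots$ yields
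$$\mathbb P(|\theta_j+W|\le\varepsilon\Delta)\le C\varepsilon^a .$$
In both cases, therefore, $\mathbb P(|G\theta|\le y)\le C'y^a$ uniformly in $\theta$. Since $\|G\|$ is bounded, (14) follows. As $O\theta=0$ implies $G\theta=0$, we get $q=0$.

Choose $n_*\ge J$ with $a(n_*-J+1)/J>2$. Lemma 2 and (14) give
$$C_*:=\mathbb E\big[\varsigma(G_1,\dots,G_{n_*})^{-2}\big]<\infty .$$
Take $N_0\ge\max(C_*,2n_*+4)$. At least $N/2\ge n_*+2$ rounds lie outside $S_0$. In the variant, almost surely,
$$|e_n|^2\le\varsigma\big((G_k)_{k\ne n}\big)^{-2}\sum_{i\ne n}|\xi_i|^2 .$$
For each $i$, bound $\varsigma$ from below using $n_*$ rounds outside $S_0\cup\{i,n\}$. Bound $\mathbf 1_{E^c}$ by the indicator that $S_0\setminus\{i\}$ is not $G$-regular. These two factors and $|\xi_i|^2$ are independent, so
$$\mathbb E[\mathbf 1_{E^c}|e_n|^2]\le C_*NJ\sigma^2\kappa_{\ell M}\le4J^2N^2\sigma^2\kappa_{\ell M}.$$
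This is (13) without its last two terms. It also provides the integrability needed for unbiasedness. The rest of the proof of Theorem 1(c) is unchanged. ∎

## Proof of Theorem 4

By (1) and the defining property of $\Phi$, we have $\mathbb E\,T'(u,z)_j=Z(x_j)$ for all $(u,z)$. So (4) holds for the joint system, with centered $\widetilde H$ and $\widetilde\xi$. Using $\mathcal LZ+\partial_\alpha\mathcal L\,V=0$, the $j$-th gradient coordinate of $\widetilde\xi$ equals, up to a constant, the random variable displayed in the theorem.

The rows now form $J$ independent pairs, one for each representative state. The three facts carry over as follows.

- (F1) is unchanged.
- (F2) holds with $\widetilde\lambda$, by applying $(x+y)^2\le2x^2+2y^2$ within each pair.
- In (F3), read "uncorrelated" as applying to coordinates in different pairs. If a centered vector $z$ has this property and variances at most $w$, then $\operatorname{Cov}(z)\preceq2wI$. Hence $\operatorname{Var}(\widetilde Hz)_j\le\widetilde\lambda w$, and $\widetilde\xi+\widetilde Hz$ has the same property.

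The proofs of Lemma 1, of unbiasedness and of Theorem 1(c) use independence within a round only through these facts. They therefore apply to the joint system.

If $\mathcal AV=V$ and $\mathcal AZ=Z$, all residuals of the joint system vanish, so the proof of Theorem 1(b) applies too. The matrix $\widetilde O$ of the enlarged equations is block lower triangular, with both diagonal blocks equal to $O$. Thus $\widetilde O(\theta,\theta')=0$ implies $O\theta=0$, and it implies $O\theta'=0$ when $\theta=0$. It follows that $Q_{\widetilde O}(0)\le q$, and Lemma 2 gives the stated rate. ∎
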